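# A CONVEXITY PROOF OF THE CONTRACTION THEOREM FOR AN INEXACT PRIMAL-DUAL INTERIOR POINT METHOD FOR LINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**
We give a short proof, with unchanged constants, of the contraction theorem of Baryamureeba, Steihaug and El Ghami for an inexact infeasible interior point method. One convexity argument replaces the separate estimates and case distinctions of the earlier analysis. As in the original, the rate depends on a bound for the second-order terms of the search directions, and the steps must not be shorter than a guaranteed length. The bound exists when the iterates are bounded, which gives finite termination. An example shows that boundedness cannot be omitted.

**KEYWORDS:** convexity, global convergence, inexact Newton direction, infeasible interior point method, linear programming.

**MSC:** 90C05, 90C51, 49M15.

**RESUMEN**
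Damos una demostración breve, con las mismas constantes, del teorema de contracción de Baryamureeba, Steihaug y El Ghami para un método inexacto de punto interior infactible. Un argumento de convexidad sustituye las estimaciones separadas y la distinción de casos. Como en el original, se requieren una cota de los términos de segundo orden y pasos no menores que una longitud garantizada. La cota existe si los iterados están acotados, lo que da terminación finita. Un ejemplo muestra que esta hipótesis no puede omitirse.

**PALABRAS CLAVE:** convexidad, convergencia global, dirección de Newton inexacta, método de punto interior infactible, programación lineal.

## 1. INTRODUCTION

Let $A\in\Re^{m\times n}$ have rank $m$, and let $b\in\Re^m$ and $c\in\Re^n$. We study the linear program

$$\text{minimize } c^Tx\quad\text{subject to } Ax=b,\ x\ge0, \tag{1.1}$$

together with its dual

$$\text{maximize } b^Ty\quad\text{subject to } A^Ty+z=c,\ z\ge0. \tag{1.2}$$

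Their optimal pairs are the zeros with $x,z\ge0$ of the map

$$F(x,y,z)=\begin{pmatrix}Ax-b\\ A^Ty+z-c\\ XZe\end{pmatrix}, \tag{1.3}$$

where $X=\mathrm{diag}(x)$, $Z=\mathrm{diag}(z)$ and $e=(1,\dots,1)^T$.

Kojima, Megiddo and Mizuno [1] analyzed a damped Newton method for these equations that may start at an infeasible point. Methods that solve the Newton equations only approximately were studied by Bellavia [2], Freund, Jarre and Mizuno [3], Mizuno and Jarre [4] and Korzak [5]. Baryamureeba and Steihaug [6] allowed an error proportional to the complementarity gap $x^Tz$. For that rule, Baryamureeba, Steihaug and El Ghami [7, Theorem 3.1] showed that the largest of the gap and the two infeasibilities contracts by an explicit factor.

Nearly all the work in [7] goes into a lower bound on the step length. Following [1], that paper introduces $n+3$ auxiliary functions of the step length and bounds each by a quadratic. A further argument handles points whose infeasibility is below its tolerance but large relative to the gap. Cornelis and Vanroose [8] use the same scheme for a regularized method. Cipolla, Gondzio and Zanetti [9] use such auxiliary functions for a neighborhood without tolerances.

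Our proof needs neither the auxiliary functions nor the cases. The value of $F$ after a step is exactly a convex combination of its current value and a perturbed Newton target. We exhibit one convex set that contains both and enforces all the conditions of the neighborhood.

The algorithm, the constants, the final triangle inequality and the compactness argument come from [1, 7]. The expansion of $F$ along a Newton direction is standard, and describing a neighborhood through the values of $F$ is in the spirit of the horn neighborhoods of Kojima, Noma and Yoshise [10]. Our contribution is to move the quadratic term into the target and to absorb the tolerances into the convex set.

One correction is needed. The rate in [7] is defined through a bound $\tau$ on the second-order terms of the directions. We prove the theorem for every such bound. However, [7] derives the existence of $\tau$ from the compactness of a set that need not be bounded, and its unconditional termination claim is false. We prove existence and termination for bounded iterates, and give a counterexample without this hypothesis.

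### 1.1. Overview and Notation

Section 2 describes the algorithm. Section 3 contains the proof, its consequence for termination and the counterexample. Section 4 closes with some remarks.

Superscripts count iterations and subscripts denote components. We write $w=(x,y,z)$ and

$$g^k=(x^k)^Tz^k,\qquad \xi^k=b-Ax^k,\qquad \zeta^k=c-A^Ty^k-z^k.$$

As in [7], the norms are arbitrary, provided that $\|p\|$ and $\|d\|$ never exceed $\|(p,d)\|$.

## 2. THE INEXACT INTERIOR POINT ALGORITHM

Fix $0<\gamma<1$, $0<\beta_1<\beta_2<\beta_3<1$ and positive numbers $\gamma_p,\gamma_d,\epsilon,\epsilon_p,\epsilon_d,\omega^*$. Put $\bar\gamma=\max\{\gamma_p,\gamma_d\}$ and $\epsilon^*=\min\{\epsilon,\gamma_p\epsilon_p,\gamma_d\epsilon_d\}$, and let

$$0\le\eta_{\max}<\min\{\beta_1/\bar\gamma,\,1\}. \tag{2.1}$$

The neighborhood $\mathcal N$ of [1, 7] consists of the points with $x,z>0$ and

$$\begin{aligned}
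x_iz_i&\ge\gamma\,x^Tz/n\qquad(i=1,\dots,n),\\
\|Ax-b\|&\le\max\{x^Tz/\gamma_p,\ \epsilon_p\},\\
\|A^Ty+z-c\|&\le\max\{x^Tz/\gamma_d,\ \epsilon_d\}.
\end{aligned}\tag{2.2}$$

An inexact direction at $w^k$ is a solution of

$$F'(w^k)\Delta w^k=-F(w^k)+(\bar r^k,\hat r^k,\mu^ke),\qquad
F'(w)=\begin{bmatrix}A&0&0\\0&A^T&I\\Z&0&X\end{bmatrix}, \tag{2.3}$$

where $\mu^k=\beta_1g^k/n$ and the errors satisfy

$$\|(\bar r^k,\hat r^k)\|\le\eta_{\max}\,g^k. \tag{2.4}$$

This covers every forcing sequence $\eta^k\le\eta_{\max}$, for both the augmented system and the normal equations. Call a step length $\alpha$ *admissible* if

$$w^k+\alpha\Delta w^k\in\mathcal N\quad\text{and}\quad (x^k+\alpha\Delta x^k)^T(z^k+\alpha\Delta z^k)\le(1-\alpha(1-\beta_2))g^k. \tag{2.5}$$

**Algorithm 2.1** ([7]). *Start from $w^1\in\mathcal N$ with $g^1\le\omega^*$. For $k=1,2,\dots$ do the following.*

Step 1. *Stop if $g^k>\omega^*$ or if*
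$$g^k\le\epsilon,\qquad\|\xi^k\|\le\epsilon_p,\qquad\|\zeta^k\|\le\epsilon_d. \tag{2.6}$$

Step 2. *Find a direction satisfying (2.3) and (2.4).*

Step 3. *Select $\bar\alpha^k\in(0,1]$ such that all $\alpha\in(0,\bar\alpha^k]$ are admissible.*

Step 4. *Select $\alpha_p^k,\alpha_d^k\in[\bar\alpha^k,1]$ such that $w^{k+1}=(x^k+\alpha_p^k\Delta x^k,\ y^k+\alpha_d^k\Delta y^k,\ z^k+\alpha_d^k\Delta z^k)$ lies in $\mathcal N$ and*
$$g^{k+1}\le(1-\bar\alpha^k(1-\beta_3))g^k. \tag{2.7}$$

The choice $\alpha_p^k=\alpha_d^k=\bar\alpha^k$ is always available in Step 4, because $\beta_2<\beta_3$.

Read literally, Step 3 permits arbitrarily short steps, for which no rate can hold. The analysis in [7] takes $\bar\alpha^k$ to be at least the guaranteed length $\alpha^*$ defined below, as the longest-step rule of [1] ensures. We make this convention explicit, and we allow $\bar\alpha^k=1$ because $\alpha^*$ may equal 1.

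The gap decreases by (2.7). Moreover, $g^k<\epsilon^*$ and (2.2) together imply (2.6). Hence every iteration that passes Step 1 has

$$\epsilon^*\le g^k\le\omega^*. \tag{2.8}$$

## 3. CONVERGENCE

Consider an iteration $k$ that passes Step 1. Let $\tau>0$ be any number with

$$|(\Delta x^k)^T\Delta z^k|\le\tau,\qquad |\Delta x_i^k\Delta z_i^k-\gamma(\Delta x^k)^T\Delta z^k/n|\le\tau\quad(i=1,\dots,n), \tag{3.1}$$

and set

$$\alpha^*=\min\left\{1,\ \frac{(\beta_1-\bar\gamma\eta_{\max})\epsilon^*}{\tau},\ \frac{(\beta_2-\beta_1)\epsilon^*}{\tau},\ \frac{\beta_1(1-\gamma)\epsilon^*}{n\tau}\right\}>0. \tag{3.2}$$

These are the constants of [7, (3.9) and (3.20)].

**Lemma 3.1.** *Under (3.1), every $\alpha\in(0,\alpha^*]$ is admissible.*

**Proof:** We omit the index $k$. Put $\rho_p=\max\{1/\gamma_p,\epsilon_p/g\}$ and $\rho_d=\max\{1/\gamma_d,\epsilon_d/g\}$. Let $\mathcal C$ be the convex set of all $(p,d,v)$ with

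$$0<e^Tv\le g,\qquad v_i\ge\gamma\,e^Tv/n\ \text{ for all } i,\qquad\|p\|\le\rho_p\,e^Tv,\qquad\|d\|\le\rho_d\,e^Tv.$$

Then $F(w)\in\mathcal C$ by (2.2). Conversely, a point with positive $x$ and $z$ whose image under $F$ lies in $\mathcal C$ belongs to $\mathcal N$. Indeed, $e^Tv\le g$ gives $\rho_p\,e^Tv\le\max\{e^Tv/\gamma_p,\epsilon_p\}$, and likewise for $\rho_d$.

Let $0\le\alpha\le\alpha^*$. Since $F$ is quadratic, (2.3) gives the identity

$$F(w+\alpha\Delta w)=(1-\alpha)F(w)+\alpha\,(\bar r,\hat r,t),\qquad t_i=\mu+\alpha\Delta x_i\Delta z_i. \tag{3.3}$$

We check that the target $(\bar r,\hat r,t)$ is also in $\mathcal C$. By (3.1), $|e^Tt-\beta_1g|\le\alpha\tau$. By (3.2) and $g\ge\epsilon^*$,

$$\alpha\tau\le(\beta_1-\bar\gamma\eta_{\max})g,\qquad\alpha\tau\le(\beta_2-\beta_1)g,\qquad\alpha\tau\le(1-\gamma)\mu<\beta_1g.$$

The first two bounds give $\bar\gamma\eta_{\max}g\le e^Tt\le\beta_2g$, so $\|\bar r\|,\|\hat r\|\le e^Tt/\bar\gamma$ by (2.4). The third gives $e^Tt>0$ and, with (3.1), $t_i-\gamma e^Tt/n\ge(1-\gamma)\mu-\alpha\tau\ge0$. Thus the target is in $\mathcal C$.

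By convexity, $F(w+\alpha\Delta w)\in\mathcal C$ for all $\alpha\in[0,\alpha^*]$. In particular the products $(x_i+\alpha\Delta x_i)(z_i+\alpha\Delta z_i)$ are positive on this interval, so no factor changes sign. Hence $w+\alpha\Delta w\in\mathcal N$. By (3.3), the gap at this point is $(1-\alpha)g+\alpha e^Tt\le(1-\alpha+\alpha\beta_2)g$. ∎

We can now prove [7, Theorem 3.1].

**Theorem 3.1.** *Let $\eta_{\max}$ satisfy (2.1), let the direction satisfy (2.3), (2.4) and (3.1), and let $\alpha^*$ be given by (3.2). Put $\psi^k=\max\{\|\xi^k\|,\|\zeta^k\|,g^k\}$. Then Step 3 can take $\bar\alpha^k\ge\alpha^*$, and for every such choice*

$$\psi^{k+1}\le\bigl(1-\alpha^*(1-\max\{\beta_3,\eta_{\max}\})\bigr)\psi^k<\psi^k.$$

**Proof:** The first assertion is Lemma 3.1. The two linear blocks of (2.3), together with (2.7), give

$$\begin{aligned}
\|\xi^{k+1}\|&\le(1-\alpha_p^k)\|\xi^k\|+\alpha_p^k\|\bar r^k\|,\\
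\|\zeta^{k+1}\|&\le(1-\alpha_d^k)\|\zeta^k\|+\alpha_d^k\|\hat r^k\|,\\
g^{k+1}&\le(1-\bar\alpha^k)g^k+\bar\alpha^k\beta_3g^k.
\end{aligned}\tag{3.4}$$

Let $\theta=\max\{\beta_3,\eta_{\max}\}<1$. By (2.4), each right side is at most $(1-\alpha+\alpha\theta)\psi^k$ for some $\alpha\ge\alpha^*$. ∎

To pass from contraction to termination, one value of $\tau$ must serve all iterations.

**Corollary 3.1.** *For every $\omega>0$ there is a $\tau$, depending only on $\omega$, the data and the parameters, such that (3.1) holds whenever $\|(x^k,z^k)\|_1\le\omega$. If $\bar\alpha^k\ge\alpha^*$ at these iterations, then after finitely many steps either (2.6) holds or $\|(x^k,z^k)\|_1>\omega$.*

**Proof:** By (2.2) and (2.8), the pairs $(x^k,z^k)$ in question lie in the compact set

$$\{(x,z)\ge0:\ \|(x,z)\|_1\le\omega,\ \ x_iz_i\ge\gamma\epsilon^*/n\text{ for all }i\},$$

on which $x,z>0$. The matrix $F'$ is a continuous function of $(x,z)$ alone, and it is nonsingular on this set. Indeed, $F'\Delta w=0$ implies

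$$0=(A\Delta x)^T\Delta y=-\Delta x^T\Delta z=\Delta x^TX^{-1}Z\Delta x,$$

so $\Delta x=\Delta z=0$, and then $\Delta y=0$ because $A$ has rank $m$. Thus $(F')^{-1}$ is bounded on the set. The right side of (2.3) is bounded by (2.2), (2.4) and (2.8). The directions are therefore uniformly bounded, which gives $\tau$.

If neither alternative ever occurred, Theorem 3.1 would give $\psi^k\to0$. Then (2.6) would hold for large $k$, a contradiction. ∎

The second alternative is the stopping test used in [1]. In [7] it is replaced by $g^k>\omega^*$, and the set $\mathcal N^*=\{w\in\mathcal N:\epsilon^*\le x^Tz\le\omega^*\}$ is asserted to be compact. Whenever that is true, we may take $\omega$ to bound $\|(x,z)\|_1$ on $\mathcal N^*$. Corollary 3.1 then gives a uniform $\tau$ and finite termination at (2.6), as claimed in [7]. Without boundedness the claim can fail, even for strictly feasible problems.

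**Example 3.1.** Let $m=n=2$, $A=I$, $b=e$, $c=0$ and $\eta_{\max}>0$. Fix the errors $\bar r=(-2,0)$ and $\hat r=0$, put

$$M=2\max\{\epsilon,\ \|(\bar r,\hat r)\|/\eta_{\max}\},$$

and let $\omega^*\ge2M$. Start at the strictly feasible point $x^1=e$, $z^1=-y^1=Me$, which lies in $\mathcal N$. At every iteration use these errors and take $\alpha_p^k=\alpha_d^k=\bar\alpha^k$. Step 3 can always be carried out, by Lemma 3.1 with a $\tau$ chosen for that iteration.

Equation (2.3) gives $\Delta x^k=(-1-x_1^k,\ 1-x_2^k)$. Hence $x_2^k=1$ throughout, and $\Delta z_2^k=\mu^k-z_2^k$. It follows that

$$1+x_1^{k+1}=(1-\bar\alpha^k)(1+x_1^k),\qquad z_2^{k+1}\ge(1-\bar\alpha^k)z_2^k.$$

The ratio $z_2^k/(1+x_1^k)$ starts at $M/2$ and never decreases, so $g^k\ge z_2^k>M/2$. By induction, (2.4) holds at every iteration and (2.6) at none. Also $g^k\le2M\le\omega^*$. The algorithm therefore never stops and $\psi^k>M/2$ for all $k$, however $\bar\alpha^k$ is selected in Step 3.

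## 4. CONCLUDING REMARKS

The step length analysis reduces to the identity (3.3) and the fact that its target lies in $\mathcal C$. Apart from the cap $\alpha\le1$, the three terms of (3.2) each have one task. They keep the target's gap large enough to cover the errors, keep that gap below $\beta_2g$, and keep the target centered. The tolerances $\epsilon_p$ and $\epsilon_d$ only widen $\mathcal C$, so they need no separate case.

The argument also applies to the variant in [7, Theorem 3.2]. There the error bound is $\|(\bar r^k,\hat r^k)\|\le\eta\phi^k$, where $\phi^k=\|\xi^k\|+\|\zeta^k\|+g^k$, $\lambda=1+1/\gamma_p+1/\gamma_d$ and $\bar\gamma\lambda\eta<\beta_1$. The derivation in [7] uses $\phi^k\le\lambda g^k$, which membership in $\mathcal N$ does not guarantee. At iterations where this inequality and (3.1) hold, Lemma 3.1 applies with $\eta_{\max}=\lambda\eta$, since its proof does not use $\eta_{\max}<1$. For $\bar\alpha^k\ge\alpha^*$, adding the three lines of (3.4) then gives the bound stated there, $\phi^{k+1}\le(1-\alpha^*(1-\beta_3)+2\eta)\phi^k$.
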